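# Smooth patterns under arbitrary spikes: minimax recovery when neither the noise nor the spike distribution is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth curve observed with errors of two kinds, ordinary noise and spikes. Both distributions are unknown and need have no moments, and the spikes may sit anywhere, in any number. We prove that a $\beta$-Hölder curve, $\beta\ge1$, can still be recovered up to an additive constant, and that the minimax rate in uniform norm is exactly $(\log n/n)^{\beta/(6\beta+1)}$. For some pairs of distributions, knowing them does not improve this rate. We then show that a polynomial rate is attainable for any finite number of error types, and that the exponent suggested by finite mixture theory is already wrong for three types. Lastly, for Gaussian noise and spikes, we recover the curve, the parameters and the spike probabilities at the classical rate $(\log n/n)^{\beta/(2\beta+1)}$, however the spikes are clustered.

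## 1. Introduction and Motivation

Smoothing methods for functional data rely on errors averaging out locally, and spikes do not. Appliances switching on, heat waves and spectral peaks add a second kind of error to ordinary noise, and they tend to come in clumps. A local average then confounds a rise in the curve with a rise in the frequency of spikes. Local medians have the same defect.

Dang, Cremona and Chiaromonte (2022) describe such data by

$$
y_i=f(x_i)+\xi_i,\qquad 
\xi_i\sim\begin{cases}N(0,\sigma^{2}), & x_i\notin\mathbb S,\\ N(\mu,\sigma^{2}+\sigma_h^{2}), & x_i\in\mathbb S,\end{cases}\tag{1}
$$

where $\mathbb S$ is the unknown spike set. Their procedure, *smoothEM*, combines penalized splines with the EM algorithm. Its guarantees concern the EM step applied to the exact residuals, with independently placed spikes of constant size. They do not bound the error in the curve, and clustered spikes are assessed by simulation. This leaves open whether, and how accurately, the curve can be recovered when nothing is known about where spikes occur. The question is harder still if the Gaussian assumption is dropped.

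Related work restricts either the distributions or the mechanism that selects among them. If spikes are treated as unrestricted outliers, the error has a floor proportional to their fraction (Du et al., 2018). Mixtures of nonparametric regressions have been studied with Gaussian errors (Huang et al., 2013), with symmetric errors and smooth weights (Butucea et al., 2017), and with constant weights and separated components (Aragam and Yang, 2023). Hidden Markov models allow unknown distributions but need Markov labels. This is the setting of Gassiat and Rousseau (2016), and of Lehéricy and Touron (2021), who prove consistency for polynomial trends. The closest work is by Kitamura and Laage (2018), who allow unknown distributions and covariate-dependent weights. Their identification rests on the component curves being non-parallel, whereas spikes and noise ride on the same curve.

Here we restrict neither the distributions nor the mechanism. Our model is

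$$
y_i=f(x_i)+\xi_i,\qquad \xi_i\sim G_{z_i},\qquad x_i=i/n,\tag{2}
$$

where $G_1,\dots,G_K$ are unknown distributions and $z_1,\dots,z_n$ is an arbitrary, unobserved sequence of labels. Noise and spikes correspond to $K=2$. Neither the distributions nor the label frequencies are identifiable in (2). We show that the shape of $f$ always is, that it can be estimated at a polynomial rate uniformly over the model, and that for $K=2$ our rate is the minimax one. To our knowledge, even consistency was not known in this generality.

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 states the guarantees and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2. Technical background

### 2.1 Curves, errors and risk

Fix $\beta\ge1$ and $L>0$, and put $p=\lceil\beta\rceil-1$. The Hölder class $\Sigma=\Sigma(\beta,L)$ consists of the functions on $[0,1]$ with $\|f^{(k)}\|_\infty\le L$ for $0\le k\le p$ and $|f^{(p)}(x)-f^{(p)}(x')|\le L|x-x'|^{\beta-p}$.

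We use the following form of (2).

* **C1.** The errors are adapted to a filtration $(\mathcal F_i)$, and the law of $\xi_i$ given $\mathcal F_{i-1}$ is a convex combination of $G_1,\dots,G_K$.
* **C2.** $G_k([-B,B])\ge3/4$ for every $k$, where $B$ is known.

Condition C1 covers deterministic labels, labels drawn in advance from any random process, and labels that react to past errors. Condition C2 only fixes a scale, since any $K$ distributions satisfy it for some $B$.

A constant can be moved from $f$ to the $G_k$, so we measure error by

$$
\operatorname{osc}(d)=\sup d-\inf d=2\inf_{a\in\mathbb R}\|d-a\|_\infty .
$$

The minimax risk is $\mathcal R_n(K)=\inf_{\hat f}\sup\mathbb E\operatorname{osc}(\hat f-f)$, where the supremum is over $f\in\Sigma$ and all errors satisfying C1 and C2. We write

$$
r_n(m)=(\log n/n)^{\beta/(2m\beta+1)},
$$

so that $r_n(1)$ is the classical uniform rate (Stone, 1982). Throughout, $n\geq 3$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $K,\beta,L,B$.

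### 2.2 Characteristic vectors

Let $J=K^2$. Rescaling the data only changes $L$, so we choose units in which $B=1/(2J)$. Define

$$
\Phi(y)=(e^{\mathrm ijy})_{j=0}^J\in\mathbb C^{J+1},\qquad D(s)=\operatorname{diag}\Phi(s),
$$

so that $\Phi(y+s)=D(s)\Phi(y)$. Let $\gamma_k=\int\Phi\,dG_k$, and let $\mathcal C$ be the convex hull of $\gamma_1,\dots,\gamma_K$. By C2, every coordinate of every $\gamma_k$ has real part at least $\frac34\cos\frac12-\frac14>\frac14$. Hence

$$
1/4\le|P_j|\le1\qquad\text{for all }P\in\mathcal C,\ 0\le j\le J. \tag{3}
$$

Under C1 we have $\Phi(\xi_i)=P^{(i)}+\zeta_i$, where $P^{(i)}\in\mathcal C$ and the $\zeta_i$ are martingale differences. Apply the Azuma–Hoeffding inequality to the $2J$ nontrivial real coordinates and take a union bound. This shows that the event

$$
\mathcal E=\Big\{\Big|\sum_{i\in I}\zeta_i\Big|\le\sqrt{12J|I|\log n}\ \text{ for all intervals }I\subset\{1,\dots,n\}\Big\}
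$$

has probability at least $1-4J/n$. The norm on vectors is Euclidean.

## 3. The low-rank residual approach

If we subtract the true curve, the average of $\Phi$ over any window lies near the span of $\gamma_1,\dots,\gamma_K$. Its position in that span depends on the local spike frequency, but the span is the same for all windows. We therefore look for a curve whose residuals have this property.

### 3.1 The procedure

**S1.** For a candidate $g\in\Sigma$, form the vectors $\Phi(y_i-g(x_i))$.

**S2.** Call $g$ *feasible* if there is a complex subspace $W\subset\mathbb C^{J+1}$ of dimension at most $K$ such that

$$
\operatorname{dist}\Big(\sum_{i\in I}\Phi(y_i-g(x_i)),\,W\Big)\le\sqrt{12J|I|\log n}\quad\text{for all intervals }I. \tag{4}
$$

**S3.** Let $\hat f$ be any measurably chosen feasible curve, or $0$ if there is none.

### 3.2 Some observations and remarks

The true curve is feasible on $\mathcal E$. The feasible curves therefore form a confidence set with coverage at least $1-4J/n$, and our upper bounds hold for all its members at once.

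The feasible sets are compact and nested in $\beta$, so the nonempty ones have a common point. Choosing such a point attains our rates for every $\beta\ge1$ without knowledge of $\beta$.

Constraining residual sums on all intervals is an idea of Nemirovski (2000) and Davies and Kovac (2001). The low rank of mixtures with varying weights is exploited by Henry et al. (2014). Our task is to prove that no wrong curve can produce low rank.

## 4. Theoretical remarks and guarantees

### 4.1 Remarks on separation

At a point where $f-g=s$, the mean of $\Phi(y_i-g(x_i))$ lies in $D(s)\mathcal C$. The evidence against $(g,W)$ at that point is measured by

$$
\eta(s)=\min_{P\in\mathcal C}\operatorname{dist}(D(s)P,W).
$$

A subspace $W$ can hide any single value of $s$. A continuous function $f-g$ that is not constant, however, takes a whole interval of values. The next two results show that an interval cannot be hidden.

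**Proposition 1 (From separation to rates).** *Let $J,m\ge1$ and assume C1. On $\mathcal E$, suppose that $g\in\Sigma$ and $W$ satisfy (4). Suppose also that $\max_\Delta\eta\ge c_0|\Delta|^m$ for all closed intervals $\Delta\subset[-2L,2L]$ of length at most 1. Then $\operatorname{osc}(g-f)\le Cr_n(m)$, where $C$ depends only on $K,J,\beta,L,m,c_0$.*

**Proposition 2 (Universal separation).** *Let $J=K^2$, let $\mathcal C$ satisfy (3), and let $\dim W\le K$. For every closed interval $\Delta$ of length at most 1, with $c$ depending only on $K$:*

*(a) if $K=2$, then $\max_\Delta\eta\ge c|\Delta|^3$;*

*(b) for every $K$, $\max_\Delta\eta\ge c|\Delta|^{K^2}$.*

Proposition 2 has no non-degeneracy assumption. The $G_k$ may coincide or be arbitrarily close, and $W$ may be chosen in the worst possible way.

### 4.2 Results for unknown distributions

**Theorem 1 (Minimax rate for noise and spikes).** *For $K=2$,*

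$$
c\Big(\frac{\log n}{n}\Big)^{\beta/(6\beta+1)}\le\mathcal R_n(2)\le C\Big(\frac{\log n}{n}\Big)^{\beta/(6\beta+1)} .
$$

*The estimator of Section 3 attains the upper bound. The lower bound holds even for one fixed, known pair of distributions: those of the minimum and the maximum of two independent, suitably scaled logistic variables.*

We add two comments. First, the slow rate is not caused by faint spikes or by ignorance of the distributions. The pair in the lower bound is known and is at total variation distance $1/2$. The cause is that a change in spike frequency can imitate a shift $s$ of the curve up to an error of order $s^3$. Proposition 2(a) says that no choice of distributions does better over a whole interval of shifts.

Second, on $\mathcal E$ the estimated residuals equal the true ones up to a common constant and a uniform error $Cr_n(3)$. Consider the rule, suggested by Dang et al. (2022), that flags spikes by cutting the ordered residuals at their largest gap. It returns the same set as it would with $f$ known, provided that gap exceeds the next largest by $Cr_n(3)$.

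**Theorem 2 (Any number of error types).** *For every $K\ge1$,*

$$
c\,r_n(2K-1)\le\mathcal R_n(K)\le C\,r_n(K^2).
$$

*The estimator of Section 3 attains the upper bound, and the lower bound holds for fixed, known distributions. Moreover,*

$$
\mathcal R_n(3)\ge c\,n^{-\beta/(12\beta+1)} .
$$

The number $2K-1$ governs the rate $n^{-1/(4K-2)}$ in parametric mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). It also gives the right rate here for $K=1$ and $K=2$. The last bound shows that it does not for $K=3$, where $r_n(5)$ is unattainable.

### 4.3 Results for Gaussian spikes

We return to model (1), with independent errors and an arbitrary fixed set $\mathbb S$. Let $\alpha$ be the fraction of design points outside $\mathbb S$. Assume that $\theta=(\alpha,\mu,\sigma^2,\sigma_h^2)$ lies in a known compact set

$$
\Theta\subset(1/2,1]\times(\mathbb R\setminus\{0\})\times(0,\infty)\times[0,\infty).
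$$

Here we choose units in which $2L+|\mu|<\pi$ on $\Theta$, and we take $J$ to be a sufficiently large integer depending on $\Theta$ and $L$. Write $\gamma(a,v)=(e^{\mathrm ija-j^2v/2})_{j=0}^J$, and put $\gamma_1(\theta)=\gamma(0,\sigma^2)$ and $\gamma_2(\theta)=\gamma(\mu,\sigma^2+\sigma_h^2)$.

Let $(\hat f,\hat\theta)\in\Sigma\times\Theta$ be any pair that satisfies (4) with $W=\operatorname{span}\{\gamma_1(\hat\theta),\gamma_2(\hat\theta)\}$, and also

$$
\Big|\frac1n\sum_{i=1}^n\Phi(y_i-\hat f(x_i))-\hat\alpha\gamma_1(\hat\theta)-(1-\hat\alpha)\gamma_2(\hat\theta)\Big|\le\sqrt{\frac{12J\log n}{n}} .\tag{5}
$$

Let $\pi_\theta(r)$ be the posterior probability that a residual $r$ is a spike, under the mixture with parameter $\theta$.

**Theorem 3 (Clustering costs nothing in the Gaussian model).** *With probability at least $1-4J/n$, such a pair exists and satisfies*

$$
\|\hat f-f\|_\infty+|\hat\alpha-\alpha|+|\hat\sigma^2-\sigma^2|+(1-\alpha)\big(|\hat\mu-\mu|+|\hat\sigma_h^2-\sigma_h^2|\big)\le Cr_n(1).
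$$

*If $\alpha<1$ throughout $\Theta$, then on the same event, for every $i$,*

$$
|\pi_{\hat\theta}(y_i-\hat f(x_i))-\pi_\theta(\xi_i)|\le C(1+\xi_i^2)\,r_n(1).
$$

*The constant $C$ depends only on $\Theta,\beta,L$, and not on $\mathbb S$.*

The rate for $f$ cannot be improved even if $\mathbb S$ and $\theta$ are revealed (Stone, 1982). The spikes may fill whole intervals, on which no unspiked observation is available.

## 5. Discussion

A smooth pattern can be separated from spikes without a model for their size or their location. It is enough that the errors be of finitely many types. For two types, Theorems 1 and 3 quantify the value of the Gaussian model: it improves the exponent from $\beta/(6\beta+1)$ to $\beta/(2\beta+1)$.

Two questions remain. For $K\ge3$ our bounds do not match; for $K=3$ they place the exponent $m$ in $r_n(m)$ between 6 and 9. Also, our estimator solves a non-convex feasibility problem. We do not analyze its computation, and we do not claim that *smoothEM* itself attains these rates.

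## Supplementary Material: proofs and technical details

### A.1 Two preliminary lemmas

Call a function of $s$ *tame* if it is a rational function of $e^{\mathrm is}$ whose degree is bounded in terms of $K$ and $J$. A bounded number of sums, products, quotients and derivatives preserves tameness. Constants in this subsection depend only on $K$ and $J$.

**Lemma 1.** *Consider a bounded number of tame functions, none identically zero. Every interval of length $\delta\le1$ has a subinterval of length $c\delta$ on which each of these functions $F$ is finite, is nonzero, and satisfies $|F^{(k)}|\le C_k\delta^{-k}|F|$ for all $k$.*

*Proof.* The zeros and poles $z_\nu$ are bounded in number. So some subinterval of length $c\delta$ has $|e^{\mathrm is}-z_\nu|\ge c\delta$ for all $\nu$. Now differentiate $F'/F=\sum_\nu\pm\,\mathrm ie^{\mathrm is}/(e^{\mathrm is}-z_\nu)$ repeatedly. ∎

Let $\Gamma$ be the matrix with columns $\gamma_k$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. For $\lambda>0$, let $w(s)$ be the unique minimizer of

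$$
|\Pi D(s)\Gamma w|^2+\lambda^2|w|^2=w^\top H(s)w
$$

over the probability simplex. Here $H(s)$ is real, symmetric and positive definite. Put

$$
P(s)=\Gamma w(s),\qquad R(s)=\Pi D(s)P(s),\qquad Q(s)=D(s)P(s)-R(s)\in W .
$$

Then $\eta^2\le|R|^2\le\eta^2+\lambda^2$. Optimality gives $w^\top Hw'\ge w^\top Hw$ for every $w'$ in the simplex. Since $w^\top w'\le1$, it follows that

$$
\operatorname{Re}\langle R(s),D(s)P'\rangle\ge|R(s)|^2-\lambda^2\qquad\text{for all }P'\in\mathcal C. \tag{6}
$$

**Lemma 2.** *Every interval of length $\delta\le1$ has a subinterval of length $c\delta$ on which the coordinates of $w,P,Q,R$ agree with tame functions. The constant $c$ does not depend on $\lambda$.*

*Proof.* The entries of $H$ are tame. For a nonempty $S\subset\{1,\dots,K\}$, the minimizer over the affine hull of the face $S$ is $w_S=H_S^{-1}\mathbf 1/(\mathbf 1^\top H_S^{-1}\mathbf 1)$, padded with zeros. Its coordinates are tame.

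We have $w=w_S$ exactly when $w_S\ge0$ and $(Hw_S)_k\ge w_S^\top Hw_S$ for all $k$. At each $s$ this holds for some $S$. These are sign conditions on a bounded number of real-valued tame functions. By Lemma 1, all the signs are constant on a subinterval of length $c\delta$. ∎

### A.2 Proof of Proposition 1

Let $d=f-g$ and $\delta=\min\{1,\operatorname{osc}(d)\}$, so that $\operatorname{osc}(d)\le C\delta$. We may assume that $n\delta^{1/\beta}$ exceeds a large constant, since otherwise the claim holds. The range of $d$ contains a closed interval $\Delta$ of length $\delta$.

*Step 1: a separating vector that varies slowly.* By Lemmas 2 and 1, $\Delta$ has a subinterval of length $c_1\delta$ on which $|R'|\le C|R|/\delta$. As $c_1$ does not depend on $\lambda$, we may take $\lambda=\omega/2$, where $\omega=c_0(c_1\delta/3)^m$.

The middle third of this subinterval contains a point $s_0$ with $\rho:=|R(s_0)|\ge\eta(s_0)\ge\omega$. By Grönwall's inequality, $3\rho/4\le|R(s)|\le2\rho$ for $|s-s_0|\le c\delta$. For these $s$, set $\ell(s)=R(s)/\rho\in W^\perp$. Using (6), we get

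$$
|\ell|\le2,\qquad|\ell'|\le C/\delta,\qquad\operatorname{Re}\langle\ell(s),D(s)P'\rangle\ge\omega/4\quad(P'\in\mathcal C). \tag{7}
$$

*Step 2: a window.* The function $d$ is Lipschitz with constant $C\delta^{1-1/\beta}$. For $\beta=1$ this is immediate. For $\beta>1$, take any interval of length $\delta^{1/\beta}$. There $d$ differs from its Taylor polynomial by at most $C\delta$, and their derivatives differ by at most $C\delta^{1-1/\beta}$. The polynomial has oscillation at most $C\delta$, so Markov's inequality for polynomials bounds its derivative by $C\delta^{1-1/\beta}$.

Choose $x_0$ with $d(x_0)=s_0$, and let $I=\{i:|x_i-x_0|\le c\delta^{1/\beta}\}$. If $c$ is small, (7) applies at $d_i=d(x_i)$ for all $i\in I$. Also $N=|I|\ge cn\delta^{1/\beta}$. Along $I$, both sequences $\ell(d_i)$ and $D(d_i)^*\ell(d_i)$ are bounded and have total variation at most $C$.

*Step 3: summation by parts.* Let

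$$
T=\sum_{i\in I}\langle\ell(d_i),\Phi(y_i-g(x_i))\rangle=\sum_{i\in I}\langle\ell(d_i),D(d_i)(P^{(i)}+\zeta_i)\rangle .
$$

Sum the first expression by parts. Since $\ell(d_i)\in W^\perp$, (4) gives $|T|\le C\sqrt{N\log n}$.

In the second expression, sum the $\zeta_i$ terms by parts and use $\mathcal E$. Together with (7), this gives $\operatorname{Re}T\ge N\omega/4-C\sqrt{N\log n}$.

Hence $N\delta^{2m}\le C\log n$, that is, $\delta\le Cr_n(m)$. The argument is deterministic on $\mathcal E$, so $g$ and $W$ may depend on the data. ∎

### A.3 Proof of Proposition 2(a)

Here $J=4$. Replacing $W$ by $D(-s_0)W$, with $s_0$ the midpoint of $\Delta$, we may take $\Delta=[-\delta,\delta]$. Fix any $\epsilon>\max_\Delta\eta$. We show that $\epsilon\ge c\delta^3$, and we may assume $\epsilon<1/8$.

*Step 1: normalization.* For each $s\in\Delta$, choose $P(s)\in\mathcal C$ and $Q(s)\in W$ with $|D(s)P(s)-Q(s)|\le\epsilon$. Put $p_j(s)=P_j(s)/P_j(0)$ and $q_j(s)=Q_j(s)/Q_j(0)$. By (3), these are bounded, and

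$$
|p_j(s)|\ge c,\qquad|e^{\mathrm ijs}p_j(s)-q_j(s)|\le C\epsilon. \tag{8}
$$

The vectors $p(s)$ lie in a space of dimension at most 2 that contains $\mathbf 1$, and so do the vectors $q(s)$. Hence

$$
p(s)=a_1(s)\mathbf 1+a_2(s)\phi,\qquad q(s)=-a_3(s)\mathbf 1-a_4(s)\psi,
$$

with fixed $\phi,\psi\in\mathbb C^5$ and bounded coefficients.

Put $Z_j=(\phi_j,\psi_j)$, write $\wedge$ for the $2\times2$ determinant, and define

$$
A=\max_{j,k,l,m}|(Z_k-Z_j)\wedge(Z_m-Z_l)|,\qquad X=\max_{j,k,l,m\ \text{distinct}}|(\phi_k-\phi_j)(\psi_m-\psi_l)| .
$$

An arbitrarily small perturbation of $\phi$ and $\psi$ preserves (8) and ensures $X>0$.

Let $M(s)$ be the $5\times4$ matrix with rows $(e^{\mathrm ijs},e^{\mathrm ijs}\phi_j,1,\psi_j)$. Then $|M(s)a(s)|\le C\epsilon$. Let $\tau_k(s)$ be the determinant of $M(s)$ without row $k$, and let $T=\max_k\max_\Delta|\tau_k|$. We bound $T$ from above and from below.

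*Step 2: the upper bound.* The row $(1,\phi_k,0,0)$ maps $a(s)$ to $p_k(s)$. By Cramer's rule,

$$
\tau_k\,p_k=\sum_{l\ne k}\tau_{kl}\,(Ma)_l ,
$$

where $\tau_{kl}$ is the determinant $\tau_k$ with row $l$ replaced by $(1,\phi_k,0,0)$. Expanding along the first two columns gives

$$
\tau_{kl}(s)=\sum_{j\ne k,l}\pm\,e^{\mathrm ijs}(\phi_j-\phi_k)(\psi_{j''}-\psi_{j'}),
$$

where $j',j''$ are the two remaining indices.

At $s=0$ this sum is, up to sign, the determinant with rows $(1,\phi_j,\psi_j)$, $j\neq k,l$. Its modulus is at most $A$. Therefore $|\tau_{kl}|\le A+C\delta X$ on $\Delta$, and (8) yields

$$
T\le C\epsilon\,(A+\delta X). \tag{9}
$$

*Step 3: the lower bound.* Take four rows $j<k<l<m$. Expand their determinant along the first two columns and multiply by $e^{-\mathrm i(j+k+l+m)s/2}$. The result is

$$
\sum_{r=1}^3(u_r+v_r)\cos\omega_rs+\mathrm i\sum_{r=1}^3(v_r-u_r)\sin\omega_rs, \tag{10}
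$$

with the following terms.

| $r$ | $2\omega_r$ | $u_r$ | $v_r$ |
|---|---|---|---|
| 1 | $l+m-j-k$ | $(\phi_k-\phi_j)(\psi_m-\psi_l)$ | $(\phi_m-\phi_l)(\psi_k-\psi_j)$ |
| 2 | $k+m-j-l$ | $-(\phi_l-\phi_j)(\psi_m-\psi_k)$ | $-(\phi_m-\phi_k)(\psi_l-\psi_j)$ |
| 3 | $k+l-j-m$ | $(\phi_m-\phi_j)(\psi_l-\psi_k)$ | $(\phi_l-\phi_k)(\psi_m-\psi_j)$ |

Note that $\omega_1>\omega_2>|\omega_3|$. The two sums in (10) are its even and odd parts, so each has modulus at most $T$ on $\Delta$.

We use an elementary fact. Suppose that the members of a fixed finite-dimensional space of entire functions are determined by their Taylor polynomials of degree $N$ at $0$. Then $\max_\Delta|F|\ge c\delta^N\|F\|$ on that space. Indeed, the Taylor polynomial satisfies this bound and the remainder is $O(\delta^{N+1}\|F\|)$. This settles small $\delta$, and monotonicity in $\delta$ settles the rest.

By the Vandermonde determinant, the fact applies to the three cosines with $N=4$, and to the first two sines with $N=3$. Thus

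$$
|u_r+v_r|\le CT\delta^{-4}\ \ (r=1,2,3),\qquad |u_r-v_r|\le CT\delta^{-3}\ \ (r=1,2,\text{ if }\omega_3=0). \tag{11}
$$

We have $\omega_3=0$ for the row sets $\{0,1,2,3\}$, $\{1,2,3,4\}$ and $\{0,1,3,4\}$. Write $[kl]=(Z_k-Z_{k-1})\wedge(Z_l-Z_{l-1})$. For these three sets, the quantities $u_1-v_1$ and $v_2-u_2$ are

$$
\begin{aligned}
&[13], &&[12]+[13]+[23];\\
&[24], &&[23]+[24]+[34];\\
&[14], &&[12]+[13]+[14]+[24]+[34].
\end{aligned}
$$

They determine $[13]$, $[24]$, $[14]$ and the three pairwise sums of $[12]$, $[23]$, $[34]$. So they determine all six brackets linearly, and (11) gives $A\le CT\delta^{-3}$.

Every product in the definition of $X$ is some $\pm u_r$ or $\pm v_r$, and $|u_r-v_r|\le A$ always. Hence (11) also gives $X\le CT\delta^{-4}$.

Combining these bounds with (9),

$$
A+\delta X\le CT\delta^{-3}\le C\epsilon\delta^{-3}(A+\delta X).
$$

Since $X>0$, we conclude that $\epsilon\ge c\delta^3$. ∎

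### A.4 Proof of Proposition 2(b)

The proof uses the resultant of two differential operators (see Chardin, 1991). Let $\delta=|\Delta|$ and fix $\epsilon>\max_\Delta\eta$. Again we may assume $\epsilon<1/8$.

Apply Lemma 2 with $\lambda=\epsilon$. On a subinterval of length $c\delta$ we obtain tame functions with

$$
e^{\mathrm ijs}P_j=Q_j+R_j,\qquad|R_j|\le2\epsilon,\qquad|P_j|\ge1/4 .
$$

As functions of $s$, the $P_j$ span a space of some dimension $a$, and the $Q_j$ span a space of some dimension $b$, where $1\le a,b\le K$.

Choose a basis from among the $P_j$. Let $V_k$ be the Wronskian of its first $k$ members, with $V_0=1$. These Wronskians are tame and not identically zero. By the classical factorization (Pólya, 1922), all the $P_j$ are annihilated by

$$
\mathcal L_1=(\partial-\alpha_a)\cdots(\partial-\alpha_1),\qquad\alpha_k=\partial\log(V_k/V_{k-1}).
$$

Define $\mathcal L_2$, of order $b$, in the same way from the $Q_j$.

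Choose a point $s_0$ at which Lemma 1 applies to all these Wronskians and to all $R_j$ that are not identically zero. From now on, $\partial$ denotes the derivative in $u=(s-s_0)/\delta$. At $u=0$, the coefficients of $\mathcal L_1$ and $\mathcal L_2$ are bounded by $C$, and so are their first $2K$ derivatives. The first $2K$ derivatives of $R_j$ are bounded by $C\epsilon$.

Let $\mathcal L_2^{t}$ be $\mathcal L_2$ with $\partial+t$ in place of $\partial$. For $t=\mathrm ij\delta$ we have $\mathcal L_2^{t}P_j=e^{-\mathrm ijs}\mathcal L_2R_j$. So at $u=0$,

$$
\partial^l\mathcal L_1P_j=0\quad(0\le l<b),\qquad|\partial^l\mathcal L_2^{t}P_j|\le C\epsilon\quad(0\le l<a).
$$

These are $a+b$ linear relations on the vector $(\partial^kP_j)_{0\le k<a+b}$. Their matrix $S(t)$ is polynomial in $t$, has bounded coefficients, and depends on $j$ only through $t$. Cramer's rule and $|P_j|\ge1/4$ give

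$$
|\det S(\mathrm ij\delta)|\le C\epsilon,\qquad j=0,\dots,K^2. \tag{12}
$$

We now find the leading term of $\det S(t)$. Multiply column $k$ by $t^k$. Divide row $l$ of the first group by $t^{a+l}$, and row $l$ of the second group by $t^{b+l}$. This divides the determinant by $t^{ab}$. As $t\to\infty$, the rescaled matrix tends to the Sylvester matrix of $x^a$ and $(x+1)^b$, whose determinant is $\pm1$.

So $\pm\det S$ is a monic polynomial of degree $ab\le K^2$. Each root is at distance less than $\delta/2$ from at most one of the $K^2+1$ points in (12). At one of these points, therefore, $|\det S|\ge(\delta/2)^{K^2}$. Hence $\epsilon\ge c\delta^{K^2}$. ∎

### A.5 Proof of Theorems 1 and 2

*Upper bounds.* On $\mathcal E$ a feasible curve exists, and Propositions 1 and 2 apply to it. Off $\mathcal E$ the loss is at most $4L$, which contributes at most $16JL/n$ to the risk.

*The lower bound with $m=2K-1$.* It suffices to consider large $n$. Let $\Lambda(y)=1/(1+e^{-y})$ and $\varrho=\Lambda'=\Lambda(1-\Lambda)$. By induction, $\varrho^{(k)}/\varrho$ is a polynomial in $\Lambda$ of degree at most $k$. It follows that

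$$
|\varrho^{(k)}(y-s)|\le C_k\,\varrho(y)\qquad(|s|\le1). \tag{13}
$$

Let $G_k$ be the law of the $k$-th order statistic of $K$ independent logistic variables. Its density is $K\binom{K-1}{k-1}\Lambda^{k-1}(1-\Lambda)^{K-k}\varrho$. We now choose units in which $B$ is large, so that C2 holds.

These $K$ densities average to $\varrho$, and their span contains $\varrho',\dots,\varrho^{(K-1)}$. So for small coefficients $c_k$, the function $\varrho+\sum_{k=1}^{K-1}c_k\varrho^{(k)}$ is a convex combination of them.

The diagonal Padé approximant of the exponential (Baker and Graves-Morris, 1996) provides a real polynomial $E$ of degree $K-1$ with $E(0)=1$ and $e^tE(-t)-E(t)=O(t^m)$. For small $|s|$, the function $p_s=E(s\partial_y)\varrho$ is a mixture of the $G_k$, and $p_s\ge\varrho/2$. Taylor's theorem in $s$ and (13) give

$$
|p_s(y-s)-p_{-s}(y)|\le C|s|^m\varrho(y).
$$

Thus the chi-square divergence between these two densities, and hence the Kullback–Leibler divergence, is at most $Cs^{2m}$.

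Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For small $\delta$, put $h=\delta^{1/\beta}$ and $M=\lfloor1/h\rfloor$. Define $f_k(x)=\delta\chi(x/h-k+1)$ for $1\le k\le M$. These functions lie in $\Sigma$ if $\chi$ is scaled down by a constant. With $s_i=\sum_kf_k(x_i)$, consider the following hypotheses, each with independent errors.

* Under $H_0$, $f=0$ and $\xi_i\sim p_{-s_i}$.
* Under $H_k$, $f=f_k$, with $\xi_i\sim p_{s_i}$ on the support of $f_k$ and $\xi_i\sim p_{-s_i}$ elsewhere.

All of them satisfy C1. The curves are at least $c\delta$ apart in the seminorm $\operatorname{osc}$, and $\mathrm{KL}(H_k,H_0)\le Cn\delta^{2m+1/\beta}$. For $\delta=c\,r_n(m)$ with $c$ small, this is at most $\frac1{10}\log M$. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the risk below by a constant multiple of $\delta$. The case $K=2$ completes the proof of Theorem 1.

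*The lower bound for $K=3$.* We replace the Padé approximant by a quotient of two polynomials of rank three. With $\kappa=23/120$ and $\nu=17/20$, let

$$
\begin{aligned}
P(u,t)&=1-\tfrac12\big(u-2\kappa u^3+\tfrac\kappa4u^5\big)\big(t-2t^3-\tfrac1{4\kappa}t^5\big)+(\nu u^2-\kappa u^4)\,t^2,\\
Q(u,t)&=1+\tfrac12\big(u+2\kappa u^3-\tfrac\kappa4u^5\big)\big(t+2t^3+\tfrac1{4\kappa}t^5\big)+u^2(\nu t^2+t^4).
\end{aligned}
$$

Their coefficients of $u^jt^k$ for $j,k\le5$, listed along diagonals from the first nonzero entry, are as follows.

| $k-j$ | $P$ | $Q$ |
|---|---|---|
| $0$ | $1,\,-\frac12,\,\nu,\,-2\kappa,\,0,\,\frac1{32}$ | $1,\,\frac12,\,\nu,\,2\kappa,\,0,\,-\frac1{32}$ |
| $2$ | $1,\,0,\,-\frac14$ | $1,\,1,\,\frac14$ |
| $-2$ | $\kappa,\,-\kappa,\,\frac\kappa4$ | $\kappa,\,0,\,-\frac\kappa4$ |
| $4$ | $\frac1{8\kappa}$ | $\frac1{8\kappa}$ |
| $-4$ | $-\frac\kappa8$ | $-\frac\kappa8$ |

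In each row, the $Q$ sequence is the convolution of the $P$ sequence with $(1/l!)_{l\ge0}$. So $e^{ut}P-Q$ has no monomial with $j,k\le5$.

Next, for $k=6,7,8,9$ in turn, add a multiple of $t^k$ to the $t$-factor of the same parity in $P$, and another multiple to the one in $Q$. The two corresponding $u$-factors are linearly independent modulo $u^5$. We can therefore cancel the two monomials $u^jt^k$ with $1\le j\le4$ and $j\equiv k \pmod 2$, without affecting lower powers of $t$.

Do the same with $u$ and $t$ exchanged. This is possible because the $t$-factors of each parity are independent modulo $t^5$, and it changes only monomials with $j\ge6$. Only even total degrees occur, so all remaining monomials of $e^{ut}P-Q$ have total degree at least 12.

Put $\lambda=\sqrt\delta$. For $|s|\le\delta$, define

$$
p_s=P(s/\lambda,-\lambda\partial_y)\varrho,\qquad q_s=Q(s/\lambda,-\lambda\partial_y)\varrho .
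$$

Apply Taylor's theorem in $(u,\lambda)$, with $|u|=|s|/\lambda\le\lambda$, and use (13). This gives

$$
|p_s(y-s)-q_s(y)|\le C\lambda^{12}\varrho(y)=C\delta^6\varrho(y).
$$

It remains to check that the $p_s$ are mixtures of three laws. Write $P=1+\sum_{r=1}^2a_r(u)b_r(t)$, where $a_r(0)=b_r(0)=0$. Let $(v_1,v_2)$ range over the vertices of a fixed triangle with the origin in its interior. For small $\delta$, the three functions $\varrho+\sum_rv_r\,b_r(-\lambda\partial_y)\varrho$ are densities equal to $(1+O(\lambda))\varrho$, so they satisfy C2. Every $p_s$ is a convex combination of them. The same argument applies to $q_s$.

Now compare the hypothesis $f=f_1$, $\xi_i\sim p_{f_1(x_i)}$ with the hypothesis $f=0$, $\xi_i\sim q_{f_1(x_i)}$, taking $\chi\le1$. Since $p_0=q_0$, their Kullback–Leibler divergence is at most $Cn\delta^{12+1/\beta}$. This is bounded for $\delta=n^{-\beta/(12\beta+1)}$, and the two-point method (Tsybakov, 2009, Theorem 2.2) gives the claim. ∎

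### A.6 Proof of Theorem 3

**Lemma 3.** *Let $\mathcal K\subset(-\pi,\pi)\times[0,\infty)$ be compact and let $\mu_0>0$. There exist $J_0$ and $c>0$ with the following property. If $J\ge J_0$, and $\vartheta_1,\dots,\vartheta_4\in\mathcal K$ satisfy $|\vartheta_1-\vartheta_2|\ge\mu_0$ and $|\vartheta_3-\vartheta_4|\ge\mu_0$, then*

$$
\Big|\sum_{k=1}^4a_k\gamma(\vartheta_k)\Big|\ge c\,\Big|\sum_{k=1}^4a_k\varphi(\vartheta_k)\Big|
$$

*for all $a\in\mathbb C^4$ and all 1-Lipschitz functions $\varphi$ with $|\varphi|\le1$.*

*Proof.* The left side increases with $J$. If the claim fails, there is for each $J$ a counterexample with $c=1/J$. Pass to a subsequence along which the $\vartheta_k$ converge. At most two of them share a limit.

For a pair $k,l$ with a common limit, write

$$
a_k\varphi(\vartheta_k)+a_l\varphi(\vartheta_l)=b\,\varphi(\vartheta_k)+b'\,\frac{\varphi(\vartheta_l)-\varphi(\vartheta_k)}{|\vartheta_l-\vartheta_k|},
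$$

where $b=a_k+a_l$ and $b'=a_l|\vartheta_l-\vartheta_k|$. Omit the last term if $\vartheta_l=\vartheta_k$. For an unpaired index, set $b=a_k$ and $b'=0$. Decompose the sum with $\gamma$ in the same way.

Normalize so that the moduli of all the $b$ and $b'$ sum to 1. Then $|\sum a_k\varphi(\vartheta_k)|\le1$, so $|\sum a_k\gamma(\vartheta_k)|<1/J$. Along a further subsequence we obtain in the limit

$$
\sum_\nu q_\nu(j)\,e^{\mathrm ijm_\nu-j^2v_\nu/2}=0\qquad\text{for all }j\ge0 .
$$

Here the points $(m_\nu,v_\nu)$ are distinct, and $q_\nu(j)=b_\nu+b'_\nu(\mathrm ije_{\nu1}-j^2e_{\nu2}/2)$ for real unit vectors $e_\nu$. The polynomials $q_\nu$ are not all zero.

Among the nonzero terms, keep those with the smallest $v_\nu$, and among these keep those of the largest degree. Dividing by their common order of growth shows that a nontrivial sum $\sum c_\nu e^{\mathrm ijm_\nu}$, with distinct $m_\nu\in(-\pi,\pi)$, tends to $0$. This is impossible, because its mean square over $j$ tends to $\sum|c_\nu|^2>0$. ∎

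We now prove the theorem. Apply Lemma 3 with $\mu_0=\min_\Theta|\mu|$ and with $\mathcal K$ containing all the mean–variance pairs that occur below. Work on $\mathcal E$, where the true pair $(f,\theta)$ satisfies (4) and (5).

*Shape of the curve.* For $|s|\le2L$, the elements of $D(s)\mathcal C$ are convex combinations of $\gamma(s,\sigma^2)$ and $\gamma(s+\mu,\sigma^2+\sigma_h^2)$. Lemma 3 with $\varphi(a,v)=\min\{1,|a|,|a-\hat\mu|\}$ gives

$$
\eta(s)\ge c\min\big\{1,\operatorname{dist}(s,\{0,\hat\mu,-\mu,\hat\mu-\mu\})\big\}.
$$

So Proposition 1 applies with $m=1$. Writing $r=r_n(1)$, there is a constant $s\in[-2L,2L]$ with $\|f-\hat f-s\|_\infty\le Cr$.

*Level and parameters.* On $\mathcal E$, the average in (5) is within $Cr$ of $D(s)\{\alpha\gamma_1(\theta)+(1-\alpha)\gamma_2(\theta)\}$. By Lemma 3 and Kantorovich duality, the measures

$$
\alpha\,\delta_{(s,\sigma^2)}+(1-\alpha)\,\delta_{(s+\mu,\sigma^2+\sigma_h^2)}\quad\text{and}\quad\hat\alpha\,\delta_{(0,\hat\sigma^2)}+(1-\hat\alpha)\,\delta_{(\hat\mu,\hat\sigma^2+\hat\sigma_h^2)}
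$$

have a coupling with expected distance at most $Cr$.

This coupling puts mass at least $\alpha+\hat\alpha-1\ge c$ on the pair of first atoms. Hence $|s|+|\hat\sigma^2-\sigma^2|\le Cr$, and so $\|\hat f-f\|_\infty\le Cr$.

We may assume $n$ is large. Then each first atom is at distance at least $\mu_0/2$ from the second atom of the other measure. These two cross pairs therefore carry mass at most $Cr$, which gives $|\hat\alpha-\alpha|\le Cr$. The pair of second atoms carries mass at least $1-\alpha-Cr$. This gives $(1-\alpha)(|\hat\mu-\mu|+|\hat\sigma_h^2-\sigma_h^2|)\le Cr$.

*Spike probabilities.* Suppose $\alpha<1$ on $\Theta$. The log-odds of $\pi_\theta(x)$ is a polynomial in $x$ of degree at most two, whose coefficients are Lipschitz functions of $\theta$ on $\Theta$. The logistic function is Lipschitz. The last claim therefore follows from $|\hat\theta-\theta|\le Cr$ and $|y_i-\hat f(x_i)-\xi_i|\le Cr$. ∎
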